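# Optimal Size of Support Graphs for Parameter Learning of Stochastic Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove unconditional lower bounds on *support graphs*, the acyclic sum-product structures on which the graphical EM algorithm of Sato and Kameya runs. The bounds do not depend on the logic program or on the search procedure. A graph may be designed for a single sentence at unlimited cost, provided that it works for all parameter values.

For the PCFG with all Chomsky normal form rules over $N$ nonterminals and two terminals, the optimal worst-case size for sentences of length at most $L$ is $\Theta(N^2L^3+N^3L^2)$, once $N$ and $L$ exceed absolute constants. In particular, one fixed grammar needs cubic size, and not even a logarithmic factor can be saved. For pseudo PCSGs the corresponding optimum is $\Theta(N^3L^3+N^4L^2)$. Both lower bounds also hold for Viterbi computation, and for approximation within any factor independent of the parameters.

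We further show that for every $\varepsilon>0$ there is a fixed PCFG under which almost all binary sentences of length $L$ need exact support graphs of size at least $L^{3-\varepsilon}$.

## 1. Introduction

Dynamic programming makes parameter learning feasible by sharing computations among the explanations of an observation. Sato and Kameya (2001) made this sharing into a data structure. They compile each observation into a support graph, and each iteration of their graphical EM algorithm takes time linear in the size of that graph. They obtained size $O(N^2L)$ for hidden Markov models (HMMs), $O(N^3L^3)$ for probabilistic context free grammars (PCFGs), and $O(N^4L^3)$ for pseudo probabilistic context sensitive grammars (pseudo PCSGs). Here $N$ is the number of states or nonterminals and $L$ is the length of the observed string.

This paper asks how much smaller the graphs can be made by better programming. Two features of their framework keep classical circuit lower bounds from answering the question. First, the graph is built *after* the sentence is seen, so it can exploit any regularity of that sentence. Second, parameters are *tied*: a rule has the same probability wherever it is used. Under a fixed grammar the likelihood is a polynomial in constantly many variables, and a graph for it need not represent spans or parse trees at all. These features do help. For binary HMMs with a fixed number of states, they reduce the size from $O(L)$ to $O(L/\log L)$ on every string.

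We show that for PCFGs they cannot reduce the cubic cost. Our contributions are

- a general lower bound on support graphs in terms of the geometry of rule counts, which tolerates tied and normalized parameters,
- explicit binary sentences that determine the optimal worst-case size for PCFGs and pseudo PCSGs up to a constant factor, jointly for all large $N$ and $L$, even when approximation is allowed, and
- a nearly cubic bound on exact graphs for almost all binary sentences, under a sufficiently large fixed grammar.

Section 2 fixes definitions and Section 3 proves the general bound. Section 4 constructs the hard sentences, and Section 5 derives the optimal sizes. Random sentences are treated in Section 6. Section 7 discusses earlier work and limitations, and Section 8 concludes.

## 2. Preliminaries

### 2.1 Support Graphs

Parameters $\theta_r$ are grouped into *switches*, and those of each switch sum to one. We need only the numerical content of a support graph.

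A *support graph* $\Gamma$ has table atoms $\tau_0,\dots,\tau_K$, each with its own nonempty collection of *t-explanations*. A t-explanation of $\tau_k$ is a finite list of entries. An entry is a parameter, a positive constant, or a table atom $\tau_l$ with $l>k$. Inside probabilities are given by

$$\beta(\tau_k)=\sum_{E\text{ a t-explanation of }\tau_k}\ \prod_{e\in E}\beta(e),$$

where a parameter or a constant evaluates to itself. The *size* $|\Gamma|$ is the number of t-explanations. The graphical EM algorithm visits each of them in every iteration.

Every graph satisfying the conditions of Sato and Kameya has this form, with $\beta(\tau_0)$ equal to the probability of the observation. We do not impose their exclusiveness and independence conditions, which only strengthens our lower bounds. Our upper bounds regroup the usual sums over parses, so they give the usual EM update. They use at most three entries per t-explanation.

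### 2.2 Stochastic Grammars

The *full PCFG* on $N$ nonterminals has one switch for each nonterminal $A$, whose values are all rules $A\to BC$, $A\to0$ and $A\to1$. The *full pseudo PCSG* has one such switch for each pair consisting of a nonterminal and its parent, the root having a dummy parent. An HMM has an initial switch, and a transition switch and an emission switch for each state. We also call its state paths parses.

In each model the likelihood of a sentence $w$ is

$$P(w\mid\theta)=\sum_{t\text{ a parse of }w}\ \prod_r\theta_r^{c_r(t)},$$

where the *count vector* $c(t)$ records how often $t$ uses each parameter. All parses of $w$ have the same total count.

Call a normalized $\theta$ *admissible* if it is strictly positive and derivations terminate with probability one. For HMMs only positivity is required. A graph is *exact* for $w$ if $\beta(\tau_0)=P(w\mid\theta)$ for all admissible $\theta$. It is *approximate* for $w$ if there is a number $\Lambda\ge1$ such that

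$$\Lambda^{-1}P(w\mid\theta)\le\beta(\tau_0)\le\Lambda\,P(w\mid\theta)\quad\text{for all admissible }\theta. \tag{1}$$

Here $\Lambda$ may depend arbitrarily on $w$, $N$ and $\Gamma$.

A finite sum of positive terms exceeds its largest term by a factor of at most the number of terms. Hence a graph that computes the probability of the most likely parse, when sums are replaced by maxima, is approximate. Lower bounds on approximate graphs therefore cover Viterbi computation.

## 3. Lower Bounds from Count Vectors

### 3.1 Motivating Example

Consider an HMM with two output symbols. For every string of length at most $\frac12\log_2L$, table the $N\times N$ matrix of probabilities of emitting that string between two given states. Then process the observation in blocks of that length. This is the block method of Lifshits, Mozes, Weimann and Ziv-Ukelson (2009), and it gives size $O(N^3\sqrt L+N^2L/\log L)$. Similarly, the sentence $0^L$ has a PCFG support graph of size $O(N^2L^2+N^3L)$, because spans of equal length can share their table atoms.

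So counting the entries of a chart proves nothing. A lower bound has to come from the count vectors themselves.

### 3.2 Rigid Sets

For a finite set $F\subset\mathbb Z^d$ and $m,m'\in F$, put

$$\Delta(m,m')=\{\delta\mid m+\delta\in F,\ m'-\delta\in F\}.$$

A subset $\mathcal S\subseteq F$ is *rigid in* $F$ if $\Delta(m,m)=\{0\}$ for all $m\in\mathcal S$, and $\Delta(m,m')\cap\Delta(m,m'')=\{0\}$ for all distinct $m,m',m''\in\mathcal S$.

**Lemma 3.1** *Let $F$ be the set of exponent vectors of $\beta(\tau_0)$, regarded as a formal polynomial. If $\mathcal S$ is rigid in $F$, then $|\Gamma|\ge|\mathcal S|$.*

(Proof) We may assume $|\mathcal S|\ge2$. Let $F_\tau$ be the exponent set of $\beta(\tau)$. Since nothing cancels, $F_\tau$ is the union, over the t-explanations of $\tau$, of the Minkowski sums of the exponent sets of their entries.

Say that $m\in\mathcal S$ *passes through $\tau$ at $u$* if $u\in F_\tau$ and $m-u+F_\tau\subseteq F$. If $m$ and $m'$ pass through $\tau$ at $u$ and $u'$ respectively, then

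$$u'-u\in\Delta(m,m'). \tag{2}$$

Taking $m=m'$ shows that $u$ is unique. We denote it by $u_\tau(m)$.

The partial map $u_\tau$ is either constant or injective. Indeed, suppose $u_\tau(m')=u_\tau(m'')$ with $m'\ne m''$. For any other $m$ in its domain, (2) puts $u_\tau(m')-u_\tau(m)$ in $\Delta(m,m')\cap\Delta(m,m'')=\{0\}$. Call $\tau$ *separating* if $u_\tau$ takes at least two values. The top atom is separating because $u_{\tau_0}(m)=m$.

Given $m\in\mathcal S$, let $\tau$ be the separating atom of largest index through which $m$ passes. Assign to $m$ a t-explanation $E$ of $\tau$ that produces $u_\tau(m)$. We show that this assignment is injective.

Suppose $m'\ne m$ is also assigned $E$. Then $u_\tau(m)\ne u_\tau(m')$. Write these two vectors as sums $\sum_lu_l$ and $\sum_lu'_l$ over the entries of $E$. For some $l$ we have $u_l\neq u'_l$, so the $l$-th entry is a table atom $\tau'$. Moreover,

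$$m-u_l+F_{\tau'}=m-u_\tau(m)+\Big(\sum_{j\ne l}u_j+F_{\tau'}\Big)\subseteq m-u_\tau(m)+F_\tau\subseteq F.$$

Thus $m$ passes through $\tau'$ at $u_l$, and likewise $m'$ passes through it at $u'_l$. So $\tau'$ is separating and has a larger index than $\tau$, a contradiction. Q.E.D.

**Lemma 3.2** *Let $\mathcal S\subseteq F$ have at least two elements. If $[m,m']$ is an edge of the convex hull of $F$ for all distinct $m,m'\in\mathcal S$, then $\mathcal S$ is rigid in $F$.*

(Proof) Every $m\in\mathcal S$ is a vertex, so $\Delta(m,m)=\{0\}$. If $\delta\in\Delta(m,m')$, the midpoint of $m+\delta$ and $m'-\delta$ lies on the edge $[m,m']$. Both points then lie on that edge, so $\delta$ is a multiple of $m'-m$. The second condition follows because no three vertices are collinear. Q.E.D.

### 3.3 Normalized Parameters

A graph has to be correct only on normalized parameters, so it may exploit identities such as $\theta_1+\theta_2=1$. We remove this freedom by letting one value of each switch absorb nearly all the probability.

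Let $H$ be a set of parameters, and choose in each switch a *spare value* outside $H$. Let $\theta^\circ$ give probability one to every spare value. An *$H$-parse* is a parse of $w$ using only $H$. We say that $H$ is *closed* for $w$ if every parse of $w$ using only $H$ and spare values is an $H$-parse.

A *linear statistic* is a real linear function of the count vector of an $H$-parse. A set of $H$-parses is *neighborly* if its members have distinct count vectors and any two members are the only minimizers, among all $H$-parses, of some linear statistic.

**Proposition 3.1** *Let $H$ be closed for $w$, and let $\mathcal C\ne\emptyset$ be the set of count vectors of $H$-parses.*

1. *Suppose every positive normalized $\theta$ near $\theta^\circ$ is admissible. If $\mathcal G$ is neighborly, every approximate graph for $w$ has size at least $|\mathcal G|$.*
2. *If $\mathcal S$ is rigid in $\mathcal C$, every exact graph for $w$ has size at least $|\mathcal S|$.*

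(Proof) In the given graph, replace spare parameters by 1 and all other parameters outside $H$ by 0. Delete whatever becomes zero. This does not increase the size. Let $F$ be the exponent set of the resulting polynomial.

For part 1, take a strictly positive vector $\omega\in\mathbb R^H$ and a small $z>0$. Put $\theta_r=z^{\omega_r}$ for $r\in H$, and give the remaining mass of each switch to its spare value. This point is a limit of admissible points, so (1) holds there. As $z\to0$, the spare parameters tend to 1. Comparing orders of vanishing in (1) gives

$$\min_{u\in F}\omega\cdot u=\min_{u\in\mathcal C}\omega\cdot u\qquad\text{for all }\omega>0.$$

The one-sided derivative of either side in a direction $\eta$ is the minimum of $\eta\cdot u$ over the minimizers of $\omega$. Hence each $\omega>0$ exposes the same face in the convex hulls of $F$ and $\mathcal C$.

The total count is constant on $\mathcal C$. Adding a large multiple of it makes all coefficients of a linear statistic positive without changing its minimizers. So any two count vectors of $\mathcal G$ are the endpoints of an edge of the convex hull of $F$, and in particular belong to $F$. Lemmas 3.2 and 3.1 now apply.

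For part 2, the admissible points have nonempty interior among normalized parameters, so the polynomial identity $\beta(\tau_0)=P(w\mid\theta)$ holds for all normalized $\theta$. Put $\theta_r=zx_r$ for $r\in H$, again giving the remaining mass to spare values. Comparing the lowest powers of $z$ shows that $\mathcal C$ consists exactly of the vectors of least total degree in $F$. If $m,m'\in\mathcal C$ and $m+\delta,m'-\delta\in F$, the latter two must also have least degree. So $\mathcal S$ is rigid in $F$, and Lemma 3.1 applies. Q.E.D.

## 4. A Hard Sentence

We now construct a sentence with cubically many neighborly parses. A context-free grammar can generate nested pairs of letters at positions $(x,y),(x+1,y-1),\dots$. We call such a nest a *stem* and $x+y$ its *sum*. Our sentence makes the rule counts of a stem reveal its sum.

This alone is not enough, since the two ends of a stem can slide in opposite directions without changing the sum. We therefore begin with a device that prevents sliding.

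### 4.1 Two Binary Sequences

Fix $\ell\ge2$, and put $\kappa=2^\ell-2$ and $n=\kappa+\ell$. Let $\alpha$ be a primitive element of $\mathrm{GF}(2^\ell)$. Using the trace to $\mathrm{GF}(2)$, define bits

$$u_i=\mathrm{Tr}(\alpha^i),\qquad v_i=1+u_i.$$

A *match* is a pair $(i,j)$ with $0\le i,j\le\kappa$ such that $u_{i+h}=v_{j+h}$ for $0\le h<\ell$.

**Lemma 4.1** *The sequences $u$ and $v$ have no common substring of length $\ell+1$. There are exactly $\kappa$ matches, and a match is determined by any one of $i$, $j$ and $i-j$.*

(Proof) Let $g(X)=\sum_{h=0}^\ell g_hX^h$ be the minimal polynomial of $\alpha$. It is irreducible of degree at least two, so $g(1)=1$. Therefore $\sum_hg_hu_{i+h}=0$ and $\sum_hg_hv_{j+h}=1$ for all $i,j$, which proves the first claim.

The map $\xi\mapsto(\mathrm{Tr}(\xi\alpha^h))_{0\le h<\ell}$ is a linear bijection. Let $\gamma\ne0$ be the preimage of $(1,\dots,1)$. Then $(i,j)$ is a match exactly when $\alpha^i+\alpha^j=\gamma$. Each $j$ with $\alpha^j\neq\gamma$ gives one match, and $i$ and $j$ determine each other. Finally, $\alpha^{i-j}=1+\gamma\alpha^{-j}$, so $i-j$ determines $j$. Q.E.D.

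### 4.2 The Sentence

Take $\ell$ large enough that there are eleven primes $\pi_1,\dots,\pi_{11}$ strictly between $(60n)^{1/6}$ and $n^{1/5}$. Any six of them have product greater than $60n$.

The sentence has positions $1,\dots,30n$, divided into thirty blocks of length $n$. The kinds of the blocks are

$$\mathsf{T\,U}_1\quad\mathsf{TOOO\,V}_1\quad\mathsf{TOOO\,U}_2\quad\mathsf{TOOO\,V}_2\quad\mathsf{TOOO\,U}_3\quad\mathsf{TOOO\,V}_3\quad\mathsf{OOO}.$$

The letter at a position records the kind of its block and the following data.

- **Bits.** Each block $\mathsf U_s$ carries $u_0,\dots,u_{n-1}$ from left to right. Each block $\mathsf V_s$ carries $v_0,\dots,v_{n-1}$ from right to left.
- **Ticks.** For $1\le k\le11$, position $y$ carries tick $k$ exactly when $\pi_k$ divides $y$.
- **Marks.** These occur only in $\mathsf T$ blocks. Let $1\le k\le11$, $1\le e\le4$ and $0\le r<\pi_k$. In each $\mathsf T$ block, the first $r^e$ positions congruent to $r$ modulo $\pi_k$ carry mark $(k,e)$. There are enough such positions because $\pi_k^5<n$.

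A position may carry several ticks and marks. The letters thus come from a finite alphabet $\Sigma$ that does not depend on $n$. We encode them in binary in Section 5.2.

### 4.3 The Grammar

For $M\ge1$, let $H_M$ be the following grammar with start symbol $S$. The *labels* $A,B,C$ range over $\{1,\dots,M\}$, and $a,b$ range over $\Sigma$.

$$\begin{aligned}
&S\to S'R,\qquad S'\to X^3_A\,a,\qquad R\to aR\mid a,\\
&X^3_A\to a\,X^3_A\,b\mid K^1J_A,\\
&J_A\to X^1_B\,Y_C,\qquad Y_C\to K^2Z_C,\qquad Z_C\to X^2_C\,K^3,\\
&X^s_A\to a\,X^s_A\,b\mid ab\mid a &&(s=1,2),\\
&W^s\to a\,W^s\,b\mid ab\mid a &&(s=1,2,3),\\
&K^s\to a\,K^s\,b\mid a\,W^s\,b &&(s=1,2,3).
\end{aligned}$$

The rules in the last line are included only when $a$ has kind $\mathsf U_s$, $b$ has kind $\mathsf V_s$, and their bits agree.

In a parse, the topmost $K^s$ spans from a position $x_s$ in $\mathsf U_s$ to a position $y_s$ in $\mathsf V_s$. Let $h_s$ be the number of $K^s$-rules used, and let $\lambda_s$ be the label of $X^s$. These data determine the parse.

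By Lemma 4.1, $h_s\le\ell$, and equality is possible exactly when $(x_s,y_s)$ corresponds to a match. Call a parse *tight* if $h_1=h_2=h_3=\ell$. Tight parses correspond bijectively to pairs $(\lambda,p)$, where $\lambda$ is any triple of labels and $p=(p_1,p_2,p_3)$ is any triple of matches. All pairs occur, because $X^3$ uses fewer than $2n$ letters to the right of $y_3\le27n$, which leaves room for $S'$ and $R$.

Every parse has six stems. Indices $s$ are read modulo 3.

- *Key $s$* consists of the pairs generated by $K^s$ and $W^s$. Its sum is $\sigma_s=x_s+y_s$.
- *Link $s$* consists of the pairs generated directly by $X^s$. Its sum is $\rho_s=y_s+x_{s+1}$.

In a tight parse, each of $x_s$, $y_s$ and $\sigma_s$ determines $p_s$, by Lemma 4.1.

Let $\nu_s$ be the number of letters generated directly by $X^s$. It equals $x_{s+1}-y_s-1$ for $s=1,2$, and $2(x_1-1)$ for $s=3$. So $\rho_s$ and $\nu_s$ together determine $y_s$ and $x_{s+1}$.

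### 4.4 Neighborly Parses

Exactly one rule $J_A\to X^1_BY_C$ occurs in a parse. Hence every function of $\lambda$, including a constant, is a linear statistic. So are $h_s$ and $[\lambda_s=A]\,\nu_s$, where brackets denote an indicator.

For a set $D$ of one or two integers in $[1,60n]$, define

$$\phi_D(\sigma)=\sum_{k=1}^{11}\ \prod_{d\in D}\big((\sigma\bmod\pi_k)-(d\bmod\pi_k)\big)^2 .$$

**Lemma 4.2** *For $1\le\sigma\le60n$ we have $\phi_D(\sigma)\ge0$, with equality exactly when $\sigma\in D$. The functions $\phi_D(\sigma_s)$ and $[\lambda_s=A]\,\phi_D(\rho_s)$ are linear statistics, and hence so is $\phi_D(\rho_s)$.*

(Proof) If $\phi_D(\sigma)=0$, then $\sigma$ is congruent to a member of $D$ modulo each prime. One member serves for at least six primes and therefore equals $\sigma$. The converse is clear.

Next we check that the left ends of the pairs of each stem cover one $\mathsf T$ block and meet no other. For link 3 they are the positions $1,\dots,x_1-1$. Any other stem spans one group $\mathsf{TOOO}$ together with at most $n$ positions on each side, so its only $\mathsf T$ block lies strictly in its left half.

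In a stem with sum $\sigma$, the partner of $x$ carries tick $k$ exactly when $x\equiv\sigma\pmod{\pi_k}$. The number of its pairs with mark $(k,e)$ on the left and tick $k$ on the right is therefore

$$(\sigma\bmod\pi_k)^e.$$

This number is a sum of rule counts. For link $s$, counting only the rules of $X^s_A$ multiplies it by $[\lambda_s=A]$. Since $\phi_D$ is a linear combination of these powers and a constant, the lemma follows. Q.E.D.

**Lemma 4.3** *Let $t=(\lambda,p)$ and $t'=(\lambda',p')$ be tight parses, possibly equal. Suppose that $\lambda=\lambda'$, or $p=p'$, or there is an $s$ with*

$$\lambda_s\ne\lambda'_s\quad\text{and}\quad(p_s,p_{s+1})\ne(p'_s,p'_{s+1}). \tag{3}$$

*Then some linear statistic vanishes at $t$ and $t'$ and is positive at every other $H_M$-parse.*

(Proof) Write $\mu$ for the label triple of a variable parse, and put

$$\Phi=[\mu\notin\{\lambda,\lambda'\}]+\sum_{s=1}^3\Big(\ell-h_s+\phi_{\{\sigma_s(p),\sigma_s(p')\}}(\sigma_s)+\phi_{\{\rho_s(p),\rho_s(p')\}}(\rho_s)\Big).$$

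This is a nonnegative linear statistic. A zero of $\Phi$ is a tight parse $(\mu,q)$ with $\mu\in\{\lambda,\lambda'\}$. Since $\sigma_s$ determines the match, it has $q_s\in\{p_s,p'_s\}$ for each $s$.

Consider link $s$ of such a zero, and suppose $\rho_s(q)=\rho_s(p)$, the other case being symmetric. If one of $q_s,q_{s+1}$ agrees with $p$, then so does the other, because $\rho_s=y_s+x_{s+1}$. Otherwise both agree with $p'$. Thus $q$ agrees with $p$ or with $p'$ at both ends of each link. Two of the three links agree with the same triple, and they cover all three keys. Hence $q\in\{p,p'\}$, and the zero set of $\Phi$ is exactly $\{\lambda,\lambda'\}\times\{p,p'\}$.

This settles the cases $\lambda=\lambda'$ and $p=p'$. Under (3), the triples $p$ and $p'$ differ in $\rho_s$ or in $\nu_s$. So we can choose $f$ among $\phi_{\{\rho_s(p)\}}(\rho_s)$, $\nu_s$ and $-\nu_s$ such that $f(p')>f(p)$. The linear statistic

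$$\Psi=[\mu_s=\lambda_s]\,\big(f-f(p)\big)-[\mu_s=\lambda'_s]\,\big(f-f(p')\big)$$

vanishes at $t$ and $t'$. At both $(\lambda,p')$ and $(\lambda',p)$ it equals $f(p')-f(p)>0$. Therefore $\Phi+\eta\Psi$ has the required property for small $\eta>0$. Q.E.D.

**Proposition 4.1** *The sentence has neighborly sets of $H_M$-parses of sizes $M^2\kappa^3$ and $M^3\kappa^2$.*

(Proof) Distinct tight parses have distinct count vectors, by Lemma 4.3 with $t=t'$.

For the first set, take all $(\lambda,p)$ with $\lambda_1+\lambda_2+\lambda_3\equiv0\pmod M$. Two different label triples of this form differ on at least two links. Two different triples of matches also differ on at least two links. There are only three links, so (3) holds whenever $\lambda\ne\lambda'$ and $p\ne p'$.

For the second set, number the matches $1,\dots,\kappa$ and take all $(\lambda,p)$ with $p_1+p_2+p_3\equiv0\pmod\kappa$. Two different triples of this form differ in at least two keys, hence on every link. Again (3) holds whenever it is needed. Q.E.D.

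## 5. Complexity

We apply Proposition 3.1 to the three models in turn. The HMM case is short and does not use Section 4.

### 5.1 HMMs

**Proposition 5.1** *Let $N\ge3$ and $L\ge2$, and let the output alphabet have more than $L$ symbols. Every approximate graph for a string $w$ of $L$ distinct symbols has size $\Omega(N^2L)$.*

(Proof) Take two groups of $M=\lfloor(N-1)/2\rfloor$ states and a further state $\bot$. The set $H$ lets a path start in the first group, stay in its current state, or move from the first group to the second. States of both groups may emit all symbols of $w$, except that the first group may not emit $w_L$. The spare values are the state $\bot$ and an output symbol absent from $w$, so $H$ is closed.

An $H$-parse is a triple $(a,b,k)$ with $1\le k<L$: the path is in state $a$ through time $k$ and in state $b$ afterward. The indicator of a given pair $(a,b)$ is a transition count. The indicators of $(a,k)$ and of $(b,k)$ are differences between emission counts of $w_k$ and $w_{k+1}$.

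Given two triples, consider the statistic that counts how many of these three pairs of a parse agree with neither triple. At a zero, two of the pairs come from the same triple and so determine it. Thus all $M^2(L-1)$ parses form a neighborly set. Q.E.D.

This matches the bound $O(N^2L)$ of Sato and Kameya. By Section 3.1, the assumption on the alphabet cannot simply be dropped.

### 5.2 PCFGs

**Theorem 5.1** *There are absolute constants $N_0$, $L_0$ and $c>0$ with the following property. For every $L\ge L_0$ there is an explicit binary sentence $w_L$ of length at most $L$ such that, for every $N\ge N_0$, each approximate graph for $w_L$ under the full PCFG on $N$ nonterminals has size at least*

$$c\,(N^2L^3+N^3L^2).$$

*Conversely, every sentence of length at most $L$ has an exact graph of size $O(N^2L^3+N^3L^2)$.*

(Proof) Identify $\Sigma$ with $\{1,\dots,|\Sigma|\}$ and encode the letter $a$ as $0^a1$. Let $w_L$ be the encoding of the sentence of Section 4.2, with $\ell$ maximal subject to $30(|\Sigma|+1)n\le L$. Then $\kappa=\Theta(L)$, and $w_L$ does not contain $11$.

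Convert $H_M$ to Chomsky normal form as follows.

- Add *letter nonterminals* with rules $O\to0$, $P_0\to1$ and $P_a\to OP_{a-1}$.
- Replace each rule $X\to aX'b$ by $X\to P_aX_{(a)}$ and $X_{(a)}\to X'P_b$, where $X_{(a)}$ is a new nonterminal.
- Replace each rule $X\to a$ by $X\to OP_{a-1}$, and every remaining letter $a$ by $P_a$.

The code is uniquely decodable, so parses correspond bijectively. The count of each old rule is the count of a new rule, so linear statistics and neighborly sets are preserved. The new grammar has $O(M)$ nonterminals. For $N\ge N_0$ it fits into the full PCFG with $M=\Theta(N)$, leaving a nonterminal $\bot$ unused.

Take as spare rules $\bot\to1$, and $A\to\bot\bot$ for every $A\neq\bot$. A derivation from our rules and the spare rules produces $11$ as soon as it uses a spare rule. Hence our rule set is closed for $w_L$.

At $\theta^\circ$, the matrix of expected numbers of children is nilpotent. Its spectral radius is therefore below one near $\theta^\circ$, and derivations there have finite expected size. So part 1 of Proposition 3.1 applies. With Proposition 4.1 it gives size at least $\max(M^2\kappa^3,M^3\kappa^2)$, which proves the lower bound.

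For the upper bound, fold the two subgoals of the usual parsing clause into a table atom of their own (cf. Eisner & Blatz, 2007):

$$\begin{aligned}
\beta(\mathrm{pair}(B,C,i,k))&=\sum_{i<j<k}\beta(\mathrm q(B,i,j))\,\beta(\mathrm q(C,j,k)),\\
\beta(\mathrm q(A,i,k))&=\sum_{B,C}\theta_{A\to BC}\,\beta(\mathrm{pair}(B,C,i,k)),
\end{aligned} \tag{4}$$

with $\beta(\mathrm q(A,i-1,i))=\theta_{A\to w_i}$. The two lines contribute $O(N^2L^3)$ and $O(N^3L^2)$ t-explanations. Q.E.D.

Taking $N=N_0$ gives one fixed grammar, with finitely many parameters, for which an iteration of the graphical EM algorithm takes $\Omega(L^3)$ time on $w_L$ however the model is programmed.

### 5.3 Pseudo PCSGs

**Theorem 5.2** *Theorem 5.1 holds for the full pseudo PCSG, with the same sentences and with $N^3L^3+N^4L^2$ in place of $N^2L^3+N^3L^2$.*

(Proof) For the upper bound, add the parent as an argument of both kinds of atoms in (4). This multiplies both counts by $O(N)$.

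For the lower bound, we embed $M$ copies of the normal form of $H_M$ using only $O(M)$ nonterminals. In copy $g\in\{1,\dots,M\}$, rename the nodes of a derivation as follows.

- The nonterminals $S$, $R$ and the letter nonterminals keep their names. We call them *shared*.
- The nonterminals $X^s_A$ and $Y_C$ also keep their names.
- Every other nonterminal loses its label, if it has one, and receives the index $g$ instead.

The parent of $X^s_A$ or $Y_C$ is always $S'$, a $J$, a $Z$ or an auxiliary symbol $X_{(a)}$, so it displays $g$. The nonterminals that lose a label are $J_A$, $Z_C$ and $(X^s_A)_{(a)}$. Their parents are $X^3_A$, $Y_C$ and $X^s_A$ respectively, which display the lost label. Thus at each unshared node, the names of the node and its parent determine both $g$ and the original nonterminal. Together with the names of the children, they determine the original rule.

Let $H$ consist of all renamed rules in the parent contexts in which they occur. By induction from the root, an $H$-parse is exactly a copy index $g$ together with an $H_M$-parse. The statistics of Section 4.4 use only rules of unshared nonterminals. Each therefore remains a linear statistic after multiplication by $[\text{copy}=g]$.

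Now take one of the sets of Proposition 4.1 in every copy. For two of its members in the same copy $g$, let $\Phi_{t,t'}$ be the statistic from Lemma 4.3 and use

$$[\text{copy}=g]\,\Phi_{t,t'}+[\text{copy}\ne g].$$

For $t$ in copy $g$ and $t'$ in copy $g'\ne g$, use

$$[\text{copy}=g]\,\Phi_{t,t}+[\text{copy}=g']\,\Phi_{t',t'}+[\text{copy}\notin\{g,g'\}].$$

We obtain neighborly sets of sizes $M^3\kappa^3$ and $M^4\kappa^2$. The spare rules of Theorem 5.1, taken in every context, give closedness and admissibility as before. Proposition 3.1 completes the proof. Q.E.D.

Table 1 collects the worst-case results for large $N$ and $L$.

| Model | Terminals | Sato and Kameya (2001) | Optimal size |
|---|---|---|---|
| HMMs | more than $L$ | $O(N^2L)$ | $\Theta(N^2L)$ |
| PCFGs | two | $O(N^3L^3)$ | $\Theta(N^2L^3+N^3L^2)$ |
| pseudo PCSGs | two | $O(N^4L^3)$ | $\Theta(N^3L^3+N^4L^2)$ |

Table 1: Size of the support graph for one observation, exact or approximate

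## 6. Random Sentences

The sentences $w_L$ are highly structured. For exact graphs, nearly cubic size is also the typical case.

**Theorem 6.1** *For every $\varepsilon>0$ there is an $N$ such that, for all but an $O(1/L)$ fraction of $w\in\{0,1\}^L$, every exact graph for $w$ under the full PCFG on $N$ nonterminals has size at least $L^{3-\varepsilon}$. The implied constant depends on $\varepsilon$.*

We first show that different collections of pairs are unlikely to have equal letter counts.

**Lemma 6.1** *Let a simple graph on a set of positions have maximum degree at most 4 and at least $h$ edges. Give each edge $(x,y)$, $x<y$, a weight $f(x,y)\in\{\pm1,\pm2\}$. Let the letters $a_x$ be independent and uniform over an alphabet of fixed size $q>6$. The probability that*

$$\sum_{(x,y)}f(x,y)\,[a_x=a,\ a_y=a']=0\quad\text{for all letters }a,a'$$

*is $O(h^{-(q-6)/2})$.*

(Proof) Greedily choose an induced matching with at least $h/25$ edges, and condition on all letters outside it. Each matching edge has at most six outside neighbors. By the pigeonhole principle, some $k\ge h/(100q^6)$ matching edges have the same weight and have all their neighbors' letters in one set $D$ of six letters. Condition also on the letters of the other matching edges.

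For $a\notin D$, an edge from one of the chosen endpoints to an outside neighbor contributes nothing to the equation for $(a,a)$. That equation therefore prescribes how many of the $k$ chosen edges have $a$ at both ends. So a multinomial vector with $k$ trials and $q-5$ outcomes, each of fixed positive probability, must take a prescribed value. By Stirling's formula this has probability $O(k^{-(q-6)/2})$. Q.E.D.

(Proof of Theorem 6.1) Assume $\varepsilon<1$ and $L$ large. Choose $q=2^b$ with $\varepsilon(q-6)\ge104$. Read the first $bn$ bits of a random $w$ as $n=\lfloor(L-1)/b\rfloor$ letters of $b$ bits each. Let $H$ be a Chomsky normal form, obtained as in Section 5.2, of

$$\begin{aligned}
&S\to XR,\qquad R\to0R\mid1R\mid0\mid1,\\
&X\to aXa'\mid YZ,\qquad Y\to aYa'\mid aa',\qquad Z\to aZa'\mid aa'.
\end{aligned}$$

Add a nonterminal $\bot$, and take $A\to\bot\bot$ as the spare rule of every $A$, including $\bot$. Then $H$ is closed, and $N$ depends only on $\varepsilon$.

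A parse is determined by the numbers $p=(p_1,p_2,p_3)$ of pairs in the stems of $X$, $Y$ and $Z$. The set of possible triples does not depend on $w$. Stem $s$ has sum $2\sigma_s+1$, where

$$\sigma(p)=(p_1+p_2+p_3,\ \ p_1+p_2,\ \ p_1+2p_2+p_3).$$

The inverse map is

$$p=(\sigma_1+\sigma_2-\sigma_3,\ \ \sigma_3-\sigma_1,\ \ \sigma_1-\sigma_2). \tag{5}$$

Put $h=\lceil n^{\varepsilon/4}\rceil$. Let $\mathcal G$ consist of the parses whose three coordinates are multiples of $h$ in $[n/10,n/6]$. Then $|\mathcal G|=\Omega(n^{3-3\varepsilon/4})$, which exceeds $L^{3-\varepsilon}$.

Call a quadruple of parses $(p,p',t,t')$ *bad* if $p,p'\in\mathcal G$, $p\notin\{t,t'\}$ and $c(p)+c(p')=c(t)+c(t')$. The last equation requires $p+p'=t+t'$. Fix a quadruple satisfying this and the first two conditions. For each stem, form the signed sum of the four sets of pairs, with sign $+$ for $p,p'$ and $-$ for $t,t'$. We claim that in some stem at least $h$ pairs do not cancel.

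If $\sigma_s(p)\notin\{\sigma_s(t),\sigma_s(t')\}$ for some $s$, all $p_s\ge n/10\ge h$ pairs of that stem of $p$ survive.

Otherwise the vectors $d=\sigma(t)-\sigma(p)$ and $d'=\sigma(t')-\sigma(p)$ are nonzero and have disjoint supports. Their sum is $\sigma(p')-\sigma(p)\in h\mathbb Z^3$, so each lies in $h\mathbb Z^3$. One of them, say $d$, has a single nonzero coordinate $d_r$. Choose $s$ with $d'_s\ne0$, so that $s\ne r$. In stem $s$, the parses $p$ and $t$ have one sum, while $p'$ and $t'$ have another. By (5), $|t_s-p_s|=|d_r|\ge h$. This proves the claim.

The surviving pairs lie in a union of four matchings, so Lemma 6.1 applies. The quadruple is bad with probability $O(n^{-\varepsilon(q-6)/8})=O(n^{-13})$. There are at most $n^{12}$ quadruples, so with probability $1-O(1/L)$ none is bad.

In that event $c$ is injective on $\mathcal G$, since $c(p)=c(t)$ with $t\ne p$ would make $(p,p,t,t)$ bad. Also $\Delta(m,m')\subseteq\{0,m'-m\}$ for all $m,m'\in c(\mathcal G)$. Thus $c(\mathcal G)$ is rigid among the count vectors of $H$-parses, and part 2 of Proposition 3.1 applies. Q.E.D.

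## 7. Related Work and Discussion

### 7.1 Related Work

Earlier lower bounds follow two main approaches. The *reduction approach* relates parsing to other problems. Lee (2002) reduced Boolean matrix multiplication to parsing with grammars that grow with the input. Abboud, Backurs and Vassilevska Williams (2015) obtained hardness for a fixed grammar, and Backurs and Tzamos (2017) treated Viterbi decoding of HMMs. These results concern general algorithms, but they rest on unproved hypotheses. They also charge for all processing of the sentence, which is free in our setting.

The *circuit approach* is unconditional and is closest to ours. Schnorr (1976) and Jerrum and Snir (1982) proved tight bounds for sum-product and min-sum circuits. Schnorr's bound for the triangle polynomial yields a cubic bound for parsing when every span has its own variable. Such a bound need not survive the tying of variables, as Section 3.1 shows. Gashkov and Sergeev (2012) and Jukna (2016, 2017) developed bounds from Sidon sets and their generalizations, and Lemma 3.1 is a variant of their arguments. The passage to terms of least degree in Proposition 3.1 is due to Jerrum and Snir. Hrubeš and Yehudayoff (2021) studied monotone computation through Newton polytopes. Cliques in the graph of a polytope have also been used to bound certain comparison algorithms (Bondarenko & Maksimenko, 2008).

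Alpay and Senturk (2026) gave a cubic bound under a fixed grammar for engines that must preserve and report the split points of parses. We impose no such requirement. To our knowledge, no unconditional superlinear bound was known for sentence-specific graphs under a fixed PCFG.

The construction borrows two classical ideas. The equation $\alpha^i+\alpha^j=\gamma$ underlies Lempel's construction of Costas arrays (Golomb, 1984). Products of squares are the standard proof that the moment curve is neighborly (Gale, 1963). What is new is their realization in the rule counts of one grammar, on a sentence whose length is linear in the number of matches. The upper bounds use a known folding step, and we claim no novelty for them.

### 7.2 Limitations and Future Directions

Our constants, including $N_0$ and $L_0$, are very large, and the results say nothing about a particular sparse linguistic grammar. The bounds for approximate graphs use parameters close to zero. They do not cover pruning that depends on the current parameters, or approximation over a region bounded away from zero.

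The absence of subtraction is essential. For a fixed grammar, Valiant's (1975) method with Strassen multiplication computes the inside probability in $O(L^{2.81})$ arithmetic operations (Benedí & Sánchez, 2007). All expected counts then cost only a constant factor more (Baur & Strassen, 1983). Theorem 5.1 thus gives an unconditional polynomial gap, in arithmetic operations, between an EM iteration for a fixed PCFG and its best implementation by the graphical EM algorithm.

Two questions remain open. One is whether cyclic support graphs, whose evaluation can involve division, escape the cubic bound. The other is whether random sentences need size $\Omega(L^3)$ with no loss in the exponent.

## 8. Conclusion

We have determined, up to constant factors and for large $N$ and $L$, the smallest worst-case support graphs for full PCFGs and pseudo PCSGs over two terminals, and for HMMs over more than $L$ symbols. For the two grammar models, the sizes obtained by Sato and Kameya can be reduced by a factor of order $\min(N,L)$ and no further. Their cubic dependence on sentence length is unavoidable for a single fixed grammar, even if the graph is tailored to the sentence and is only required to approximate its likelihood uniformly in the parameters.
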